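\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title[Deciding Gauge Symmetry in Optimal Control]{Local Gauge Symmetries
of Polynomial Optimal Control Problems: Decidable for Two Controls,
Undecidable for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{49K15, 49S05, 03D35, 58A30.}

\keywords{optimal control, gauge symmetry, second Noether theorem,
decidability, Hilbert's tenth problem.}

\begin{abstract}
The second Noether theorem of optimal control assumes a symmetry that contains
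an arbitrary function of time and finitely many of its derivatives. We
determine for which numbers of controls this assumption can be tested. Our
symmetries are smooth, local and infinitesimal. They depend on time, state and
control, but not on derivatives of the control, and they preserve the cost up
to an exact differential. If a smooth problem with $n$ states and at most two
controls has such a symmetry, then on a smaller open set it has one of order at
most $3n+11$. For polynomial data with rational coefficients, existence is then
decidable. With three or more controls it is undecidable, even for autonomous
control-affine problems of a fixed dimension and bounded degree, and the least
order has no computable bound.
\end{abstract}

\maketitle

\section{Introduction}

Noether's memoir of 1918 \cite{Noether} deals with two kinds of symmetry of a
variational integral: those which contain finitely many parameters, and those
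which contain arbitrary functions. The second kind, now called \emph{gauge
symmetries}, was brought into optimal control by Torres \cite{Torres}. He
considered transformations of the time $t$, the state $x$ and the control $u$
of the form
\begin{equation}
\label{eq:g}
(T,X,U) = g\left(t,x,u,p(t),\dot{p}(t),\ldots,p^{(m)}(t)\right) ,
\end{equation}
with $p$ arbitrary, and associated with them Noether currents along the
Pontryagin extremals. That theory starts from a given symmetry. In order to
use it on a concrete problem, one first has to find out whether there is any.

For symmetries with parameters this is a matter of computation. The generators
solve a linear system of partial differential equations, and the size of its
solution space can be found by an algorithm \cite{Reid}. Software for optimal
control problems is described in \cite{GT}, and criteria for the symmetry
algebra of a distribution to be finite dimensional are given in
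\cite{Kruglikov}. For gauge symmetries each value of $m$ again gives a linear
system, but nothing tells us at which $m$ to stop. The procedures of
constrained dynamics do not settle this point. The one in \cite{CLM} concerns
singular Lagrangians without control equations. The general algorithm of
Lyakhovich and Sharapov \cite{LS} produces generators which may involve any
finite number of derivatives of the control, and so are not of the form
\eqref{eq:g}. We know of no earlier general bound for $m$, and of no earlier
result on whether the existence of a symmetry \eqref{eq:g} can be decided.

Here we answer both questions, for smooth local infinitesimal symmetries which
preserve the cost up to an exact differential. The answer depends on the number
$r$ of controls. If $r \le 2$, the search can be stopped at $m = 3n+11$, where
$n$ is the number of states (Theorem~\ref{thm:two}). If $r \ge 3$, every
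Diophantine equation can be turned into a polynomial problem which has a gauge
symmetry exactly when the equation has a solution in natural numbers
(Theorem~\ref{thm:three}). Thus, for polynomial problems with rational
coefficients, the existence of a gauge symmetry is decidable if and only if
$r \le 2$. The negative result does not depend on the fine points of the
definition. In the solvable case there is a global polynomial group of finite
transformations \eqref{eq:g}. In the unsolvable case not even the control
equation alone has a local infinitesimal gauge symmetry.

Some ingredients have classical origins. Integer parameters govern the
termination of Laplace's series for the Euler--Poisson equation
\cite{Darboux}, whereas linear systems in the plane whose solutions depend on
only one function of one variable can be integrated by Laplace transformations
\cite{KruglikovLaplace}. These facts are the prototypes of the example in
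\S\ref{sec:example} and of the first case in the proof of
Theorem~\ref{thm:two}. The use of exponents of monomials as the unknowns of a
Diophantine equation is also known \cite{DL,AP}. There the equation becomes a
differential operator of high order, and a direct translation into control
theory needs many controls. To get down to three, we work with a product of two
first order operators and place the Diophantine equation in the residue of a
rational matrix function. This step uses an elementary form of the
determinantal representations of \cite{Valiant}, and was suggested by the
residue formulas for rational $\tau$-functions (cf. \cite{SW}).

\section{The Optimal Control Problem}

The problems under study are
\begin{equation}
\label{eq:P}
\int L(t,x,u)\,\dd t \longrightarrow \min , \qquad
\dot{x} = \varphi(t,x,u) , \qquad x \in \R^n , \quad u \in \R^r ,
\end{equation}
with $L$ and $\varphi$ smooth, that is, of class $C^\infty$. Boundary
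conditions play no role. We call the problem \emph{polynomial} if $L$ and
$\varphi$ are polynomials with rational coefficients. Open sets are always
nonempty, and $\N = \{0,1,2,\ldots\}$.

The total derivative is
$D = \partial_t + \varphi \cdot \partial_x + \dot{u} \cdot \partial_u$,
where $\dot{u}$ is a free variable. In \cite{Torres} the problem is called
semi-invariant under \eqref{eq:g} if $g$ is the identity for $p \equiv 0$ and
\begin{equation}
\label{eq:finite}
DX = \varphi(T,X,U)\,DT , \qquad
L(T,X,U)\,DT = L + DF + \Bigl(\sum_i \lambda^i p^{(i)}\Bigr) DL
\end{equation}
for some function $F$ and some constant weights $\lambda^i$.

It is convenient to adjoin the cost as a coordinate $x_0$. On the space of
$(t,x_0,x,u)$ we denote by $\Delta$ the distribution spanned by
\begin{equation*}
D_0 = \partial_t + L\,\partial_{x_0} + \varphi \cdot \partial_x
\qquad \text{and} \qquad \partial_{u_1},\ldots,\partial_{u_r} .
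\end{equation*}

We shall use two known results.

\begin{description}
\item[Linear systems]
There is an algorithm which decides whether a finite homogeneous linear system
of partial differential equations, with polynomial coefficients over
$\mathbb{Q}$, has a nonzero smooth solution on some open set. Indeed, Janet's
algorithm brings the system to passive form over the field of rational
functions \cite{Robertz}. If no parametric derivative remains, every smooth
solution vanishes off a hypersurface, hence everywhere. Otherwise Riquier's
existence theorem \cite{Riquier} gives a nonzero analytic solution near a
generic point.
\item[The Davis--Putnam--Robinson--Matiyasevich theorem]
There is an integer polynomial $P(a,\nu_1,\ldots,\nu_d)$ such that no algorithm
decides, given $a \in \N$, whether $P(a,\cdot)$ has a zero in $\N^d$
\cite{Matiyasevich}.
\end{description}

\section{Main Results}

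An expression $a = \sum_{i=0}^{l} a_i(t,x,u)\,p^{(i)}(t)$, with smooth scalar
or vector coefficients, will be called \emph{$p$-linear}. If $a_l$ does not
vanish identically, then $l$ is the \emph{order} and $a_l$ the \emph{leading
coefficient} of $a$. Identities between such expressions are meant for all
smooth scalar functions $p$, so that they hold coefficient by coefficient. We
shall often use the following observation:
\begin{equation}
\label{eq:lead}
\text{if $a \ne 0$ has order $l$, then $Da$ has order $l+1$ and leading
coefficient $a_l$.}
\end{equation}
In particular, if $Da = \Lambda a$ for a matrix $\Lambda$ independent of $p$,
then $a = 0$.

\begin{definition}
\label{def:gauge}
A \emph{gauge symmetry} of \eqref{eq:P} on an open set
$O \subseteq \R^{1+n+r}$ is a nonzero $p$-linear pair $(v,f)$, formed by a
vector field $v = \tau\,\partial_t + \xi \cdot \partial_x + \eta \cdot \partial_u$
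and a function $f$ on $O$, such that
\begin{align}
D\xi &= v(\varphi) + \varphi\,D\tau , \label{eq:dyn} \\
Df &= v(L) + L\,D\tau . \label{eq:cost}
\end{align}
\end{definition}

\begin{remark}
These equations are the linearization of \eqref{eq:finite} at $p \equiv 0$,
with zero weights. Only the linearizations of $g$ and $F$ enter the Noether
currents of \cite{Torres}. One scalar function $p$ is enough for the question
of existence, since further functions can be set to zero. By \eqref{eq:lead},
$v = 0$ forces $f = 0$.
\end{remark}

\begin{theorem}[At most two controls]
\label{thm:two}
Let $L$ and $\varphi$ be smooth and let $r \le 2$. If \eqref{eq:P} has a gauge
symmetry on $O$, then it has a gauge symmetry of order at most $3n+11$ on some
open subset of $O$.
\end{theorem}

\begin{theorem}[Three or more controls]
\label{thm:three}
Fix $r \ge 3$, $d \ge 2$ and $e \ge 1$. From any
$P \in \mathbb{Z}[\nu_1,\ldots,\nu_d]$ of degree at most $e$ one can compute an
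autonomous control-affine polynomial problem, with $r$ controls and
$L = u_1^2$, which has the following properties.
\begin{enumerate}
\item[(a)] The number of states and a bound for the degree of $\varphi$ depend
only on $r$, $d$ and $e$.
\item[(b)] If $P$ has a zero in $\N^d$, then the problem has a gauge symmetry
with polynomial coefficients. It generates a group of polynomial
transformations \eqref{eq:g} which satisfy \eqref{eq:finite} with $T = t$,
$F = 0$ and zero weights.
\item[(c)] If \eqref{eq:dyn} has a nonzero $p$-linear solution $v$ of order $m$
on some open set, then $P$ has a zero in $\{0,\ldots,m\}^d$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:main}
Consider the question whether a given polynomial problem with $r$ controls has
a gauge symmetry on some open set. It is decidable for $r \le 2$. For each
$r \ge 3$ it is undecidable, already for a fixed number of states and a bounded
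degree. In that class, the least order of a gauge symmetry, when there is one,
is not bounded by any computable function of the data.
\end{corollary}

\begin{remark}
\label{rem:finite}
Part (c) does not use the cost, so the negative result persists when weights
are allowed. It also persists for finite transformations. Let $g$ be smooth,
equal to the identity for $p \equiv 0$, and satisfy the first equation in
\eqref{eq:finite}. If $p, \ldots, p^{(m+1)}$ are small, the corresponding map
$g_p$ is a local diffeomorphism which preserves the Pfaffian system
$\dd x = \varphi\,\dd t$. Hence
$(\dd g_p)^{-1}\,\partial_\varepsilon g_{p+\varepsilon \tilde{p}}|_{\varepsilon=0}$
is a $\tilde{p}$-linear solution of \eqref{eq:dyn}. When $P$ has no zero in
$\N^d$ this solution vanishes. Then $g$ is the identity for all small values of
$p,\ldots,p^{(m)}$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
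For a fixed order, \eqref{eq:dyn}--\eqref{eq:cost} is a finite linear system
with polynomial coefficients for the coefficients of $(v,f)$. If $r \le 2$, by
Theorem~\ref{thm:two} it suffices to test the system for symmetries of order at
most $3n+11$. If $r \ge 3$, apply Theorem~\ref{thm:three} to the polynomials
$P(a,\cdot)$, $a \in \N$, of the Davis--Putnam--Robinson--Matiyasevich theorem.
A computable bound for the order would make the question decidable, by the
first sentence of this proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

Equations \eqref{eq:dyn}--\eqref{eq:cost} say that the vector field
$V = v + f\,\partial_{x_0}$ preserves $\Delta$. Write
$V = \sum_{j=0}^{m} p^{(m-j)} V_j$, and put $V_j = 0$ for $j < 0$ and for
$j > m$. The condition becomes
\begin{equation}
\label{eq:chain}
[X,V_j] + \dd t(X)\,V_{j+1} \in \Delta
\qquad \text{for all $j \in \mathbb{Z}$ and all sections $X$ of $\Delta$.}
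\end{equation}
The case $j = -1$ gives $V_0 \in \Delta$. The $V_j$ do not depend on $x_0$, and
neither do the functions and vector fields which we construct from them.

From now on $m$ is the \emph{least} order of a gauge symmetry on any open
subset of $O$, and $V$ is a gauge symmetry of that order. After shrinking its
domain, $V_0$ vanishes nowhere. The first step is valid for every $r$.

\begin{lemma}
\label{lem:commute}
One has $\dd t(V_j) = 0$ for $j \le m-2$, and $[V_i,V_j] = 0$ for
$i + j \le m-3$.
\end{lemma}

\begin{proof}
Take $V$ with $p = \sigma^{-m} \mathrm{e}^{\sigma t}$ and with
$p = \mu^{-m} \mathrm{e}^{\mu t}$, where $\sigma$ and $\mu$ are nonzero reals.
The bracket of these two fields is
$\mathrm{e}^{(\sigma+\mu)t} \sum \sigma^{-i} \mu^{-j} Z_{i,j}$, with
\begin{equation*}
Z_{i,j} = [V_i,V_j] + \dd t(V_i)\,V_{j+1} - \dd t(V_j)\,V_{i+1} .
\end{equation*}
Note that $Z_{i,j} = 0$ if $i < -1$ or $j < -1$. The bracket preserves
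$\Delta$, so
\begin{equation}
\label{eq:double}
[X,Z_{i,j}] + \dd t(X) \left(Z_{i+1,j} + Z_{i,j+1}\right) \in \Delta .
\end{equation}

Fix $i \ge -1$ and $j \ge 0$ with $k := i+j+2 < m$. For $s \ge 0$ define the
finite sum
\begin{equation*}
Y_s = \sum_{l \ge 0} \binom{-s}{l}
\left(Z_{k-s-l,\,j+l} - Z_{k+l,\,j-s-l}\right) .
\end{equation*}
Then $Y_0 = 0$, and $Y_s = 0$ for $s > k+1$. From \eqref{eq:double} and
Pascal's rule we get $[X,Y_s] + \dd t(X)\,Y_{s-1} \in \Delta$ for $s \ge 1$.
Therefore $\sum_{s=1}^{k+1} p^{(s-1)} Y_s$ preserves $\Delta$. It contains no
derivative of $p$ beyond the $k$-th, and $k < m$, so all the $Y_s$ vanish. For
$s = j+2$ this reads
\begin{equation*}
\sum_{l \ge 0} \binom{-j-2}{l} Z_{i-l,\,j+l} = 0 .
\end{equation*}
Induction on $i$ now gives $Z_{i,j} = 0$ whenever $i \ge -1$, $j \ge 0$ and
$i+j \le m-3$. Since $Z_{-1,j} = -\dd t(V_j)\,V_0$, the first assertion
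follows. The equations $Z_{i,j} = 0$ with $i,j \ge 0$ then give the second.
\end{proof}

Suppose that $r \le 2$ and $m \ge 3n+12$. We shall construct a gauge symmetry
of order at most $n+2$, which contradicts the choice of $m$.

Let $G_j$ be the distribution spanned by $V_0,\ldots,V_j$. Shrink the domain so
that all $G_j$ and $G_j \cap \Delta$ have constant rank. For $j \le m-2$ we
have $G_j \subseteq \ker \dd t$, so the rank of $G_j$ is at most $n+3$. Let $k$
be the least index for which $V_k$ depends linearly on its predecessors. Then
$1 \le k \le n+3$ and
\begin{equation}
\label{eq:dep}
V_k = c_0 V_0 + \cdots + c_{k-1} V_{k-1}
\end{equation}
with smooth functions $c_j$. For any functions $a_0,\ldots,a_{k-1}$ and any
section $X$ of $\Delta$, relations \eqref{eq:chain} and \eqref{eq:dep} give
\begin{equation}
\label{eq:comb}
\Bigl[X, \sum_{j=0}^{k-1} a_j V_j\Bigr] \equiv
\sum_{j=1}^{k-1} \Bigl(X a_j - \dd t(X)\,(a_{j-1} + c_j a_{k-1})\Bigr) V_j
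\pmod{\Delta} .
\end{equation}

Let $\mathcal{O}_0$ be the ring of smooth functions of $(t,x,u)$, and put
\begin{equation*}
\mathcal{O}_l = \left\{a \in \mathcal{O}_0 : \partial_u a = 0, \
D_0 a \in \mathcal{O}_{l-1}\right\} , \qquad l \ge 1 .
\end{equation*}
This is a decreasing sequence of rings, each containing the functions of $t$.
We claim that
\begin{equation}
\label{eq:claim}
c_j \in \mathcal{O}_j \qquad (0 \le j \le k-1) .
\end{equation}
Assume this for the moment. Define $a_{k-1} = p$ and
$a_{j-1} = D_0 a_j - c_j p$ for $j = k-1,\ldots,1$. By downward induction
$a_j \in \mathcal{O}_j$, so $a_1,\ldots,a_{k-1}$ do not depend on $u$. The
right-hand side of \eqref{eq:comb} then vanishes for $X = D_0$ and for
$X = \partial_{u_i}$. Thus $\sum a_j V_j$ is a gauge symmetry of order at most
$k-1 \le n+2$, as required. It remains to prove \eqref{eq:claim}.

\emph{Case 1: $G_{2k} \cap \Delta$ has rank one.} This intersection is then
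spanned by $V_0$, and $V_1,\ldots,V_{k-1}$ are independent modulo $\Delta$.
Suppose that $i < 2k$ and $V_i \in G_{k-1}$. By \eqref{eq:chain} and
\eqref{eq:comb}, $V_{i+1}$ differs from a section of $G_{k-1}$ by a section of
$\Delta$, which must lie in $G_{2k} \cap \Delta$. Hence
$V_{i+1} \in G_{k-1}$. We may therefore write $V_i = \sum_{j<k} a^i_j V_j$ for
all $i \le 2k$, with $a^k_j = c_j$. Now \eqref{eq:chain} and \eqref{eq:comb}
give, for $i < 2k$ and $1 \le j \le k-1$,
\begin{equation*}
\partial_u a^i_j = 0 , \qquad
D_0 a^i_j = a^i_{j-1} + a^k_j\,a^i_{k-1} - a^{i+1}_j .
\end{equation*}
By induction on $l = 0,\ldots,k-1$, it follows that $a^i_j \in \mathcal{O}_l$
whenever $j \ge l$ and $i \le 2k-l$. Taking $i = k$ and $l = j$ proves
\eqref{eq:claim}.

\emph{Case 2: $G_{2k} \cap \Delta$ has rank at least two.} As $2k \le m-2$,
this intersection lies in $\Delta \cap \ker \dd t$, which is spanned by the
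$\partial_{u_i}$. Since $r \le 2$, all the $\partial_{u_i}$ belong to $G_{2k}$.
The distributions $G_{2k} \subseteq \cdots \subseteq G_{k+n+4}$ have ranks
between $k$ and $n+3$. Hence $G_{J+1} = G_J$ for some $J$ with
$2k \le J \le k+n+3$. For $i \le J$, the field $[D_0,V_i] + V_{i+1}$ lies in
$\Delta \cap \ker \dd t \subseteq G_J$. Thus $[D_0,G_J] \subseteq G_J$.
Consequently the first integrals of $G_J$ do not depend on $u$, and $D_0$ maps
them to first integrals of $G_J$. They belong to every $\mathcal{O}_l$.
Finally $J + k \le 3n+9 \le m-3$, so Lemma~\ref{lem:commute} and \eqref{eq:dep}
give
\begin{equation*}
0 = [V_i,V_k] = \sum_{j<k} (V_i c_j)\,V_j \qquad (i \le J) .
\end{equation*}
The $c_j$ are therefore first integrals of $G_J$. This proves \eqref{eq:claim}
and Theorem~\ref{thm:two}. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

Until the last paragraph of the proof we work with three controls. The state
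is $x = (q,h_1,h_2,h_3,h_4)$, and the control equation is
\begin{equation}
\label{eq:system}
\begin{gathered}
\dot{q} = A(q) + u_1 Q(q) , \\
\dot{h}_1 = h_3 + u_1 h_2 , \qquad \dot{h}_2 = u_2 , \qquad
\dot{h}_3 = h_4 + u_1 \beta(q)\,h_3 , \qquad \dot{h}_4 = u_3 .
\end{gathered}
\end{equation}
The vector fields $A$, $Q$ and the function $\beta$ will be chosen below. By a
\emph{relation of length $M$} we mean smooth functions $g_0,\ldots,g_M$ on an
open subset of the $q$-space, with $g_M \not\equiv 0$, such that
\begin{equation}
\label{eq:relation}
(Q - \beta)\,g_i = 0 \quad (0 \le i \le M) , \qquad
\sum_{i=0}^{M} (-A)^i g_i = 0 .
\end{equation}
Necessarily $M \ge 1$. The next two lemmas reduce gauge symmetries to
relations.

\begin{lemma}
\label{lem:fibre}
A relation of length $M$ yields a gauge symmetry of order $M+2$ of the problem
with equation \eqref{eq:system} and $L = u_1^2$. If $A$, $Q$, $\beta$ and the
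$g_i$ are polynomial, it has the properties stated in
Theorem~\ref{thm:three}(b). Conversely, let $v \ne 0$ be a $p$-linear solution
of \eqref{eq:dyn} of order $m$, with $\tau = 0$, $v(q) = 0$ and $\eta_1 = 0$.
Then there is a relation of length at most $m-2$.
\end{lemma}

\begin{proof}
We start with the converse, and work on a box on which $v \ne 0$. Put
$H_i = v(h_i)$. Equation \eqref{eq:dyn} says that the $H_i$ do not depend on
$u$ and that
\begin{equation}
\label{eq:H}
DH_1 = H_3 + u_1 H_2 , \quad DH_2 = \eta_2 , \quad
DH_3 = H_4 + u_1 \beta H_3 , \quad DH_4 = \eta_3 .
\end{equation}
The terms in $u_2$ and $u_3$ show that $H_1$ and $H_3$ do not depend on $h_2$
or $h_4$. The terms without $u$ in the first equation, and the terms in $u_1$
in the third, give
\begin{gather*}
(\partial_t + A) H_1 + h_3\,\partial_{h_1} H_1 + h_4\,\partial_{h_3} H_1 = H_3 , \\
Q H_3 + h_2\,\partial_{h_1} H_3 + \beta h_3\,\partial_{h_3} H_3 = \beta H_3 .
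\end{gather*}
Here $\partial_t$ acts on $p$ as well. The coefficients of $h_4$ and $h_2$ show
that $\partial_{h_3} H_1 = 0$ and $\partial_{h_1} H_3 = 0$. Differentiating the
first line with respect to $h_1$, and comparing orders as in \eqref{eq:lead},
we obtain $\partial_{h_1} H_1 = 0$. Thus $H_1$ depends only on $t$, $q$ and
$p$, and the first and third equations of \eqref{eq:H} reduce to
\begin{equation}
\label{eq:reduced}
H_2 = Q H_1 , \quad H_3 = (\partial_t + A) H_1 , \quad
H_4 = (\partial_t + A) H_3 , \quad (Q - \beta) H_3 = 0 .
\end{equation}
In particular $H_1 \ne 0$. Let $M-1$ be its order. Then $\eta_3$ has order
$M+2 \le m$. There are unique functions $K_i(t,q)$ such that
$H_1 = \sum_{i=0}^{M-1} \partial_t^i (p K_i)$. With $K_{-1} = K_M = 0$ we have
\begin{equation*}
H_3 = \sum_{i=0}^{M} \partial_t^i (p\,g_i) , \qquad g_i = K_{i-1} + A K_i .
\end{equation*}
The sum $\sum (-A)^i g_i$ telescopes to zero, and $(Q-\beta) H_3 = 0$ is
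equivalent to $(Q-\beta) g_i = 0$ for all $i$. Fixing a value of $t$ for which
$g_M = K_{M-1}$ is not identically zero, we get a relation.

Given a relation, put $K_i = \sum_{l>i} (-A)^{l-i-1} g_l$ and
$H_1 = \sum_{i<M} p^{(i)} K_i$. Then $g_i = K_{i-1} + AK_i$. Define $H_2$,
$H_3$, $H_4$, $\eta_2$, $\eta_3$ by \eqref{eq:reduced} and \eqref{eq:H}, and let
the other components of $v$, as well as $f$, be zero. All of \eqref{eq:H}
holds, so this is a gauge symmetry of order $M+2$. The equations for the $h_i$
in \eqref{eq:system} are linear in $(h,u_2,u_3)$. Hence the translations
$h_i \mapsto h_i + H_i$, $u_2 \mapsto u_2 + \eta_2$, $u_3 \mapsto u_3 + \eta_3$
preserve \eqref{eq:system} and $L$ exactly. They compose by addition of the
functions $p$.
\end{proof}

\begin{lemma}
\label{lem:rigid}
Let $\varphi$ be autonomous and affine in $u$, with $r \ge 2$ control vector
fields which are independent on an open set. Suppose that on this set there are
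functions $y$, $l_1$, $l_2$ of $x$ such that $Dl_i = \kappa_i(y)$, where
$\kappa_1'\kappa_2'' - \kappa_2'\kappa_1''$ vanishes nowhere. Suppose also that
$Xy$ vanishes nowhere for one of the control vector fields $X$. Then every
$p$-linear solution $v$ of \eqref{eq:dyn} there satisfies
$\tau = v(l_1) = v(l_2) = v(y) = 0$.
\end{lemma}

\begin{proof}
The terms in $\dot{u}$ of \eqref{eq:dyn} give $\xi_{u_i} = \varphi\,\tau_{u_i}$.
Cross differentiation gives $\varphi_{u_j}\tau_{u_i} = \varphi_{u_i}\tau_{u_j}$,
so $\tau$ and $\xi$ do not depend on $u$. Put $\theta = (\tau,v(l_1),v(l_2))$
and $\kappa = (1,\kappa_1,\kappa_2)$. By \eqref{eq:dyn} and the chain rule,
\begin{equation*}
D\theta = \kappa\,D\tau + \kappa'\,v(y) .
\end{equation*}
The coefficient of the control which multiplies $X$ gives
$X\theta = \kappa\,X\tau$. Suppose that $\theta \ne 0$ has order $j$. Let
$\theta_j$ be its leading coefficient and $\tau_j$ the first component of
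$\theta_j$. The coefficient of $p^{(j+1)}$ in the displayed equation gives
$\theta_j = \kappa \tau_j + \kappa' \alpha$ for some function $\alpha$.
Inserting this in $X\theta_j = \kappa\,X\tau_j$, we get
\begin{equation*}
(\tau_j\,Xy + X\alpha)\,\kappa' + (\alpha\,Xy)\,\kappa'' = 0 .
\end{equation*}
Hence $\alpha = 0$, and then $\tau_j = 0$. So $\theta_j = 0$, a contradiction.
Therefore $\theta = 0$, and consequently $v(y) = 0$.
\end{proof}

\emph{Step 1: a matrix attached to $P$.} Put
$F_\nu(y) = \prod_{j=1}^{d} (1 - y/j)^{\nu_j}$, and expand
\begin{equation*}
\mathrm{e}^{\sigma y} F_\nu(y) = \sum_{k \ge 0} \pi_k(\sigma,\nu)\,y^k ,
\qquad \pi_0 = 1 .
\end{equation*}
For $k \ge 2$, the coefficient of $y^k$ in the logarithm of this series is
$-\frac{1}{k} \sum_j \nu_j j^{-k}$. It is also a polynomial in
$\pi_1,\ldots,\pi_k$. The matrix $(j^{-k})$, with $1 \le j \le d$ and
$2 \le k \le d+1$, is invertible. So each $\nu_j$ is a polynomial in
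$\pi_1,\ldots,\pi_{d+1}$, and we can compute a polynomial $R$ over $\mathbb{Q}$
such that
\begin{equation*}
R\left(\pi_1(\sigma,\nu),\ldots,\pi_{d+1}(\sigma,\nu)\right) = P(\nu)
\qquad \text{for all $\sigma$ and $\nu$.}
\end{equation*}
Its degree is at most $e(d+1)$. Let $N$ be the number of monomials $\mu$ in
$\pi_1,\ldots,\pi_{d+1}$ of at most that degree, and write
$R = \sum R_\mu \mu$. For each $\mu \ne 1$ choose one factorization
$\mu = \pi_k \mu'$. The $N$ linear equations
\begin{equation*}
f_\mu = \pi_k f_{\mu'} \quad (\mu \ne 1) , \qquad \sum_\mu R_\mu f_\mu = 0
\end{equation*}
in the $N$ unknowns $f_\mu$ have a nonzero solution if and only if
$R(\pi) = 0$. Their matrix has the form $\sum_{k=0}^{d+1} \pi_k S_k$, with
rational matrices $S_k$. We conclude that, for $\nu \in \N^d$,
\begin{equation}
\label{eq:pencil}
S(\sigma,\nu) := \sum_{k=0}^{d+1} \pi_k(\sigma,\nu)\,S_k
\ \text{ is singular over } \mathbb{Q}(\sigma)
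\quad \Longleftrightarrow \quad P(\nu) = 0 .
\end{equation}

Let $\omega = (\omega_1,\ldots,\omega_N)$ denote a row vector, with indices
taken modulo $N$, and let $\varepsilon_k$ be the $k$-th unit row. Let
$\Pi_1,\ldots,\Pi_{2N}$ be the matrices of the projections
\begin{equation}
\label{eq:proj}
\omega \longmapsto \ell(\omega)\,\varepsilon_k , \qquad
\ell(\omega) = \omega_k \ \text{ or } \ \ell(\omega) = \omega_k + \omega_{k+1} ,
\qquad 1 \le k \le N .
\end{equation}
By Hermite interpolation there is a polynomial matrix $W_0$ over $\mathbb{Q}$,
of degree at most $b := d+1+4N$, such that
\begin{equation*}
W(y) = \sum_{k=0}^{d+1} S_k\,y^{-k-1} + W_0(y)
\end{equation*}
satisfies
\begin{equation*}
W(j) = I \quad (1 \le j \le d+2) , \qquad
W(-l) = I - \Pi_l , \quad W'(-l) = \Pi_l \quad (1 \le l \le 2N) .
\end{equation*}
Put $\Gamma = W^{-1} W'$. This matrix is regular at $y = 1,\ldots,d+2$. Near
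$y = -l$ we have $W = \left(I - \Pi_l + (y+l)\Pi_l\right)\left(I + O(y+l)\right)$,
with an analytic second factor. So $\Gamma$ has a simple pole at $-l$, with
residue $\Pi_l$.

\emph{Step 2: the choice of $A$, $Q$ and $\beta$.} Let
$q = (s,z,w) \in \R \times \R^d \times \R^N$, with $w$ a row vector, and
\begin{equation*}
A = -s^2 \partial_s + s\,z \cdot \partial_z + b\,s\,w \cdot \partial_w .
\end{equation*}
The matrix $\widetilde{W}(s) = s^b\,W(1/s)$ is polynomial. Put
$\rho(y) = (y-d-1)/(y-d-2)$ and $\gamma = \rho'/\rho$. On a dense open set the
functions
\begin{equation*}
y = 1/s , \qquad \zeta_j = z_j (1 - js) , \qquad
\omega = \rho(y)\,w\,\widetilde{W}(s)
\end{equation*}
are coordinates. With $\partial_y$ taken in these coordinates, define
\begin{equation*}
\delta = \det \widetilde{W}(s) \prod_{j=1}^{d+2} (1 - js) , \qquad
Q = \delta\,\partial_y , \qquad \beta = -\delta\,\gamma .
\end{equation*}
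We have
\begin{equation*}
\partial_y s = -s^2 , \qquad
\partial_y z_j = -\frac{j s^2 z_j}{1 - js} , \qquad
\partial_y w = w \left(s^2\,\widetilde{W}'\,\widetilde{W}^{-1} - \gamma\right) ,
\end{equation*}
and $\delta$ clears all the denominators. So $Q$ and $\beta$ are polynomial in
$q$, and assertion (a) holds.

The functions $s z_j$ and $s^b w$ are first integrals of $A$, and $Ay = 1$.
Write $\theta_j = \zeta_j \partial_{\zeta_j}$ and
$E = \omega \cdot \partial_\omega$. In the new coordinates,
\begin{equation}
\label{eq:calA}
\mathcal{A} := \rho\,A\,\rho^{-1}
= \partial_y + \sum_{j=1}^{d} \frac{\theta_j}{y-j}
+ \left(\omega\,\Gamma(y)\right) \cdot \partial_\omega + \gamma(y)\,(E - 1) .
\end{equation}
In terms of $C_i = \rho\,g_i$, conditions \eqref{eq:relation} become
\begin{equation}
\label{eq:C}
\partial_y C_i = 0 \quad (0 \le i \le M) , \qquad
\sum_{i=0}^{M} (-\mathcal{A})^i C_i = 0 .
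\end{equation}

Let $\nu \in \N^d$. For a column vector $a(y)$, formula \eqref{eq:calA} gives
\begin{equation*}
\mathcal{A}\left(\zeta^\nu \omega\,a\right)
= \zeta^\nu \omega\,(F_\nu W)^{-1} (F_\nu W a)' .
\end{equation*}
Hence the functions $C_i = \zeta^\nu \omega f_i$, with constant columns $f_i$,
satisfy \eqref{eq:C} if and only if the Laurent polynomial
\begin{equation*}
\Phi(y) = \sum_i (-\partial_y)^i \left(F_\nu W f_i\right)
\end{equation*}
is zero. Put $f(\sigma) = \sum f_i \sigma^i$. Integration by parts gives
\begin{equation}
\label{eq:res}
\Res_{y=0} \mathrm{e}^{\sigma y} \Phi(y)
= \Res_{y=0} \mathrm{e}^{\sigma y} F_\nu(y)\,W(y)\,f(\sigma)
= S(\sigma,\nu)\,f(\sigma) .
\end{equation}

\emph{Step 3: proof of (b).} Let $\nu \in \N^d$ be a zero of $P$. By
\eqref{eq:pencil} there is a nonzero $f \in \mathbb{Q}[\sigma]^N$ with
$S(\sigma,\nu) f(\sigma) = 0$. By \eqref{eq:res}, $\Phi$ has no polar part, so
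it is a polynomial. Multiplying $f$ by $\sigma^l$ replaces $\Phi$ by
$(-\partial_y)^l \Phi$, which is zero for large $l$. After this change the
polynomials
\begin{equation*}
g_i = \rho^{-1} \zeta^\nu \omega f_i = \zeta^\nu\,w\,\widetilde{W}(s)\,f_i
\end{equation*}
form a relation, and Lemma~\ref{lem:fibre} applies.

\emph{Step 4: proof of (c).} Let $v \ne 0$ be a solution of \eqref{eq:dyn} of
order $m$. We may restrict it to an open set where it is still nonzero, where
$(y,\zeta,\omega)$ are coordinates, and where $\delta$ and the $\zeta_j$ do not
vanish. There
\begin{equation*}
D \ln|\zeta_j| = \frac{1}{y-j} , \qquad Dy = 1 + \delta u_1 .
\end{equation*}
Lemma~\ref{lem:rigid}, with $l_j = \ln|\zeta_j|$ for $j = 1,2$, gives
$\tau = v(y) = 0$. The equation for $y$ then gives $\eta_1 = 0$. Thus
$D(v(q)) = \partial_q(A + u_1 Q)\,v(q)$, and $v(q) = 0$ by \eqref{eq:lead}.
By Lemma~\ref{lem:fibre} there is a nonzero smooth solution $C_0,\ldots,C_M$ of
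\eqref{eq:C}, with $M \le m-2$, on a box in the coordinates $(y,\zeta,\omega)$.

For fixed $(\zeta,\omega)$, the sum in \eqref{eq:C} is a rational function of
$y$ which vanishes on an interval. It therefore vanishes identically, and we
may expand it at any point $y_0$, also outside the box. Suppose that the
coefficients of $\mathcal{A}$ have a simple pole at $y_0$, and let the operator
$B$ be the residue. Write $(B)_i = B(B-1)\cdots(B-i+1)$. For $C$ independent of
$y$, induction on $i$ gives
\begin{equation*}
\mathcal{A}^i C = (y-y_0)^{-i}\,(B)_i\,C + O\left((y-y_0)^{1-i}\right) .
\end{equation*}
The coefficient of $(y-y_0)^{-i}$ in \eqref{eq:C} is thus an equation
\begin{equation}
\label{eq:indicial}
(B)_i\,C_i = \sum_{l > i} B_{il}\,C_l ,
\end{equation}
where the $B_{il}$ belong to the algebra generated by the $\theta_j$ and the
linear vector fields in $\omega$.

We show, by downward induction on $i$, that $C_i$ is a polynomial in $\omega$
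with coefficients smooth in $\zeta$. The operators $B_{il}$ preserve this class
of functions. At the points $y_0 = -1,\ldots,-2N$, the residues are the
operators $B = \ell\,\partial_{\omega_k}$ corresponding to \eqref{eq:proj}.
Since $\partial_{\omega_k} \ell = 1$, we have
$(B)_i = \ell^i \partial_{\omega_k}^i$. So, by \eqref{eq:indicial}, both
\begin{equation*}
\omega_k^i\,\partial_{\omega_k}^i C_i \qquad \text{and} \qquad
(\omega_k + \omega_{k+1})^i\,\partial_{\omega_k}^i C_i
\end{equation*}
are polynomials in $\omega$. The two factors are coprime, so
$\partial_{\omega_k}^i C_i$ is a polynomial in $\omega$, of degree bounded
independently of $\zeta$. This holds for every $k$. Hence $C_i$ is annihilated
by a power of each $\partial_{\omega_k}$, which completes the induction.

The operator $\mathcal{A}$ preserves the degree in $\omega$. Passing to a
nonzero homogeneous component, we may assume that all the $C_i$ are homogeneous
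of one degree $c$. Their coefficients then form a nonzero solution of a linear
system with constant coefficients in the variables $\ln|\zeta_j|$. The finitely
generated $\mathbb{C}[\theta_1,\ldots,\theta_d]$-module presented by this
system is therefore nonzero. By the Nullstellensatz it has a one-dimensional
quotient. This means that \eqref{eq:C} has a nonzero complex solution
\begin{equation*}
C_i = |\zeta_1|^{\nu_1} \cdots |\zeta_d|^{\nu_d}\,\widehat{C}_i(\omega) ,
\qquad \nu \in \mathbb{C}^d , \quad 0 \le i \le M ,
\end{equation*}
in which the $\widehat{C}_i$ are homogeneous polynomials of degree $c$.

Let $M' \le M$ be the largest index with $\widehat{C}_{M'} \ne 0$. On this
solution, the residues of $\mathcal{A}$ at $y_0 = 1,\ldots,d,d+1,d+2$ act as
the scalars $\nu_1,\ldots,\nu_d$, $c-1$, $1-c$. By \eqref{eq:indicial} with
$i = M'$, each of these numbers lies in $\{0,\ldots,M'-1\}$. Hence $c = 1$ and
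$\nu \in \{0,\ldots,m\}^d$. So $C_i = \zeta^\nu \omega f_i$, with complex
columns $f_i$ that are not all zero, and the corresponding $\Phi$ vanishes. By
\eqref{eq:res} the matrix $S(\sigma,\nu)$ is singular, and by
\eqref{eq:pencil} we have $P(\nu) = 0$.

\emph{Step 5: more than three controls.} For $j = 4,\ldots,r$ add three states
with
\begin{equation*}
\dot{x}_{j1} = u_j , \qquad \dot{x}_{j2} = x_{j1} , \qquad
\dot{x}_{j3} = x_{j1}^2 .
\end{equation*}
The symmetry of Step~3 extends, leaving the new variables fixed. Conversely,
let $v$ solve \eqref{eq:dyn} for the enlarged system. As in Step~4, $\tau$,
$v(q)$ and $\eta_1$ vanish. Lemma~\ref{lem:rigid}, with
$(y,l_1,l_2) = (x_{j1},x_{j2},x_{j3})$, shows that $v$ annihilates the new
states, and hence also $u_j$. The terms in $u_j$ of \eqref{eq:H} show that
$H_1$ and $H_3$ do not depend on $x_{j1}$. Among the terms without $u$ in the
first equation of \eqref{eq:H}, those in $x_{j1}$ and $x_{j1}^2$ then show that
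$H_1$ does not depend on $x_{j2}$ or $x_{j3}$. Since $H_1$ determines $v$
through \eqref{eq:H}, $v$ is a solution for the system \eqref{eq:system}, and
Step~4 applies. Theorem~\ref{thm:three} is proved. \qed

\section{Example}
\label{sec:example}

Five states and three controls are enough to make the order unbounded. Let
$\nu$ be a real parameter, and minimize $\int u_1^2\,\dd t$ subject to
\begin{equation*}
\dot{q} = 1 + u_1 q , \quad
\dot{h}_1 = h_3 + u_1 h_2 , \quad \dot{h}_2 = u_2 , \quad
\dot{h}_3 = h_4 + \nu u_1 h_3 , \quad \dot{h}_4 = u_3 .
\end{equation*}
This is \eqref{eq:system} with $q \in \R$, $A = \partial_q$,
$Q = q\,\partial_q$ and $\beta = \nu$. We show that there is a gauge symmetry
if and only if $\nu \in \N$, and that the least order is then $\nu+3$.

Let $(v,f)$ be a gauge symmetry, restricted to a box where it is nonzero and
$q \ne 0$. As in Lemma~\ref{lem:rigid}, $\tau$ and $\xi$ do not depend on $u$,
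and by \eqref{eq:cost} neither does $f$. Suppose that $(\tau,v(q),f) \ne 0$,
and let $(a_1,a_2,a_3)$ be its leading coefficient. By
\eqref{eq:lead}--\eqref{eq:cost},
\begin{equation*}
a_2 = (1 + u_1 q)\,a_1 + q\alpha , \qquad a_3 = u_1^2 a_1 + 2u_1 \alpha
\end{equation*}
for some function $\alpha$. Thus $a_3 = -u_1^2 a_1 + 2u_1 (a_2 - a_1)/q$. Since
the $a_i$ do not depend on $u_1$, they all vanish, a contradiction. Hence
$\tau = v(q) = f = 0$, and then $\eta_1 = 0$.

By Lemma~\ref{lem:fibre} it remains to find the relations. The first condition
in \eqref{eq:relation} says that each $g_i$ is a constant multiple of
$|q|^\nu$. A relation of length $M$ therefore exists exactly when
$\nu(\nu-1)\cdots(\nu-M+1) = 0$. So $\nu \in \N$, the least length is $\nu+1$,
and the least order is $\nu+3$. The corresponding symmetry is determined by
\eqref{eq:H} and \eqref{eq:reduced}, with
\begin{equation*}
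H_1 = \sum_{i=0}^{\nu} \frac{(-q)^i}{i!}\,p^{(i)}(t) , \qquad
H_3 = \frac{(-q)^\nu}{\nu!}\,p^{(\nu+1)}(t) .
\end{equation*}
The dimension and the degree of the problem do not change with $\nu$.

\section{Concluding Remarks}

For polynomial problems, gauge symmetry in the sense of
Definition~\ref{def:gauge} can be tested by an algorithm exactly when there are
at most two controls. With more controls, a search through $m = 0,1,2,\ldots$
still finds a gauge symmetry whenever one exists, but there is no computable
rule for abandoning the search.

The proof of Theorem~\ref{thm:three} also gives a result on linear partial
differential equations. No algorithm decides whether a scalar second order
equation
\begin{equation*}
(Q - \beta)(\partial_t + A)\,H = 0 ,
\end{equation*}
with $A$, $Q$ and $\beta$ polynomial over $\mathbb{Q}$, has a nonzero local
solution in the form of a terminating Laplace series
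$\sum_{i \le m} a_i(t,q)\,p^{(i)}(t)$. The number of variables can be fixed.

It is essential that the generators, like the transformations \eqref{eq:g},
contain no derivatives of the control. If these are admitted, as in \cite{LS},
then \eqref{eq:H} always has the solution $H_1 = u_1^2 p$,
$H_2 = 2\dot{u}_1 p + u_1 \dot{p}$, $H_3 = H_4 = 0$.

Some questions remain. The bound $3n+11$ is probably not optimal, and
Theorem~\ref{thm:two} covers neither nonzero weights $\lambda^i$ nor symmetries
required to exist globally. The number of states in Corollary~\ref{cor:main} is
very large, and we do not know the least number of states for which the
question with three controls is undecidable.

\end{document}
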